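# On the complexity of partition sampling in randomized primal-dual algorithms: two partitions suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized primal-dual methods draw their mini-batches either from a fixed partition of the data or afresh at every iteration. We determine what the first choice costs on strongly convex problems, and show that a second partition removes almost all of this cost. For $n$ blocks of equal norm and batch size $b\le\sqrt n$, every method confined to one partition can be slower by a factor $\sqrt b$ than a method with unrestricted batches, however the partition is chosen. We give a method that alternates between the consecutive and the equidistant partition and loses only $O(\sqrt{\log 2b})$, for every forward operator. We also prove that this factor is sharp. For a standard finite sum with $b=\sqrt n$, the optimal complexities with one partition, two partitions and unrestricted batches are proportional to $n^{3/4}$, $\sqrt{n\log n}$ and $\sqrt n$. The lower bounds hold for randomized methods that choose their batches adaptively.

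## 1 Introduction

Many reconstruction problems in imaging take the form
$$\hat x=\arg\min_{x\in X}\ \sum_{i=1}^n f_i(A_ix)+g(x),\tag{1}$$
where $f_i,g$ are convex and each linear operator $A_i:X\to Y_i$ models one block of data, such as a receiver coil or a projection angle. The Stochastic Primal-Dual Hybrid Gradient algorithm (SPDHG) [1, 3] solves (1) while visiting only a batch of $b$ blocks per iteration.

Gutierrez, Delplancke and Ehrhardt [2] proved that SPDHG converges for any proper sampling, and asked which sampling is best. They compared *$b$-serial* sampling, which draws from a fixed partition into $m=n/b$ sets, with *$b$-nice* sampling, which draws from all sets of size $b$. By enumerating the partitions of twelve MRI coils, they found that the partition matters, that the *consecutive* partition is poor, and that $b$-nice sampling is roughly as good as the best partition. They also singled out the *equidistant* partition. Fixed partitions are standard in tomography [18], and their effect on stochastic gradient methods is studied in [5].

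These comparisons concern particular algorithms, as do the general results on arbitrary sampling [1, 4, 7]. They leave open whether the partition or the algorithm is the obstacle. The classical lower bounds for finite sums [8, 9, 10] count calls to single blocks, and the recent bounds of [11] cap the number of blocks per round. Neither kind distinguishes between families of batches of the same size.

In this paper we ask how fast *any* method can be when its batches come from a given family. With one partition, the answer is governed by the norms of the batches, and SPDHG is already optimal. With two partitions, the norm of a batch can be replaced by the norm of the *intersection of two batches*, at the price of the square root of a logarithm. For $b\le\sqrt n$, a consecutive and an equidistant batch share at most one block, so no search over partitions is needed. Our hardest result is that the logarithmic price cannot be avoided.

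For a standard finite sum, where each $A_i$ is the identity, the results are as follows. The entries are the optimal numbers of iterations, up to universal constants, in units of $\mu^{-1/2}\log(1/\varepsilon)$. Here $\mu$ is the strong convexity parameter of $g$ and $\varepsilon$ is the accuracy.

| Available batches | $b^2$ divides $n$ | $b\ge\sqrt n$ |
|---|---|---|
| any one partition | $m\sqrt b$ | $\sqrt{nm}$ |
| consecutive and equidistant | $m\sqrt{\log 2b}$ | $\sqrt{n\log 2m}$ |
| all sets of size $b$ | $m$ | $\sqrt n$ |

In the last column no other pair of partitions does better. The upper bounds in the last row are known from mini-batch Katyusha [6, 7].

Our method uses the Bregman dual step of Lan and Zhou [8], negative momentum [6, 12], and reference points at several time scales [13], arranged as in exponential histograms [14]. The lower bounds use Nesterov's chains [19] and random embeddings [9]. The main new ingredients are an estimator in which one partition supplies a control variate for the other, and a dimension-free bound on arbitrary products of certain orthogonal projections.

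## 2 A primal-dual method for two partitions

We work in the setting in which [2] compares convergence rates.

**Assumption 1.** The spaces $X,Y_i$ are finite-dimensional real Hilbert spaces, and $A_i\ne0$. Each $f_i$ is convex with 1-Lipschitz gradient. The function $g$ is proper, lower semicontinuous and $\mu$-strongly convex.

The condition on $f_i$ says that $f_i^*$ is 1-strongly convex. Other constants can be absorbed into $A_i$.

Let $Y=\prod_iY_i$, $Ax=(A_ix)_i$, $f(v)=\sum_if_i(v_i)$ and $\hat y=\nabla f(A\hat x)$. For a set $S$ of indices, $P_S$ sets the blocks outside $S$ to zero, and $A_S=P_SA$. Throughout, $n=mb$ with $m\ge2$, and a *partition* consists of $m$ sets of size $b$.

The following scheme leaves a momentum term $M^k$ and an estimator $\bar z^k$ to be specified.

**Algorithm 1.** Given $\Lambda$, set $\beta=\Lambda/\sqrt\mu$, $\tau=1/(2\beta\mu)$ and $K=\lceil4\beta\rceil$. Starting from $x^0=0$ and $v^0=0$, repeat the following *stage*.

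1. Set $x^{-1}=x^0$ and $y^0=\nabla f(v^0)$.
2. For $k=1,\dots,K$, define $v^k,y^k,x^k$ by
$$v^k+\beta(v^k-v^{k-1})+\beta M^k=A(2x^{k-1}-x^{k-2}),\qquad y^k=\nabla f(v^k),$$
$$x^k=\operatorname{prox}_{\tau g}(x^{k-1}-\tau\bar z^k),$$
where $\bar z^k$ has conditional mean $A^*y^k$ given the previous steps.
3. Replace $(x^0,v^0)$ by the average of $(x^k,v^k)$ over $k=1,\dots,K$.

Only those blocks of $y^k$ that the estimator needs are evaluated.

Now fix two partitions $\mathcal I,\mathcal J$. Put $\bar l=\lceil\log_2m\rceil$ and
$$a=\max_{I\in\mathcal I,\,J\in\mathcal J}\|A_{I\cap J}\|,\qquad w_l=\min\{1,\sqrt{2^lb/m}\},\qquad W=\sum_{0\le l<\bar l}w_l .$$
Then $W\le5+\log_2\min\{b,m\}$ and $\|A\|\le ma$.

An *interval of level $l$* is $\Delta=[s-2^l,s]$, where $s$ is a positive multiple of $2^l$. Its increment is $d_\Delta=y^s-y^{s-2^l}$, and its *window* is $\{s,\dots,s+2^l-1\}$. Given $k$, let $k_*$ be the largest multiple of $2^{\bar l}$ not exceeding $k$, and set
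$$k_l=\max\{k_*,\ 2^l(\lfloor(k+2)/2^l\rfloor-2)\}.$$
Then $k=k_0\ge\dots\ge k_{\bar l}=k_*$. Each $[k_{l+1},k_l]$ consists of at most three intervals of level $l$, which form a set $\mathcal D_l(k)$. If $t$ is in the window of some $\Delta\in\mathcal D_l(k)$, then
$$2^l<k+2-t<5\cdot2^l,\tag{2}$$
and in particular $t\le k$.

**Algorithm 2.** Run Algorithm 1 with $\Lambda=ma\sqrt{72W}$ and
$$M^k=\frac1W\sum_{l<\bar l:\ 2^l\mid k}w_l\,(v^k-v^{k-2^l}).$$
Whenever $2^{\bar l}$ divides $k$, including $k=0$, compute $y^k$ by a sweep through $\mathcal I$. At step $k$, draw $I^k\in\mathcal I$ and $J^k\in\mathcal J$ independently and uniformly, and set
$$\tilde y^k=y^{k_*}+\sum_{l:\,w_l=1}\ \sum_{\Delta\in\mathcal D_l(k)}\ \frac m{2^l}\sum_{t\in\text{window}(\Delta)}P_{I^t}d_\Delta,$$
$$\bar z^k=A^*\tilde y^k+mA_{J^k}^*(y^k-\tilde y^k).$$

Thus $\mathcal I$ is used to track the dual variable, with older increments estimated more accurately, and $\mathcal J$ removes the bias. A stage uses at most $3K+m$ batches. Every $v^k$ lies in the range of $A$ and can be stored as a point of $X$. So only the operators of the current batch are applied, each $O(W)$ times.

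## 3 Complexity of partition sampling

We first specify the methods against which we compare.

Fix $A$, $\mu$ and a family $\mathcal B$ of batches. Lower bounds of this kind need high dimension, so we let $A$ act on $d$ channels, as $A\otimes\mathrm{Id}$ on $X\otimes\mathbb R^d$. This changes none of the norms $\|A_S\|$. A *problem* is a choice of $d,f_i,g$ satisfying Assumption 1.

A *method* knows $A,\mathcal B,\mu$ and may be randomized. In iteration $t$ it chooses $S^t\in\mathcal B$ in any way. It then queries values, gradients or proximity operators of the $f_i$ with $i\in S^t$, and afterwards queries proximity operators of $g$. After $N$ iterations it returns a point $x$. We require only that, for some $R$ independent of the problem, it makes at most $R$ queries, and its query points and output have norm at most $R(\|\hat x\|+\|\hat y\|)$. SPDHG and our algorithms satisfy this.

Define
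$$E_N=\inf_{\text{methods}}\ \sup_{\text{problems with }\hat x\ne0}\ \frac{\mathbb E\|x-\hat x\|^2}{\|\hat x\|^2}.$$
We write $\mathcal C(A,\mathcal B)\lesssim\Gamma$ if $E_N\le e^{-cN\sqrt\mu/\Gamma}$, and $\mathcal C(A,\mathcal B)\gtrsim\Gamma$ if $E_N\ge e^{-CN\sqrt\mu/\Gamma}$. In both cases the inequality must hold for every sufficiently small $\mu$ and then all sufficiently large $N$, with universal constants $c,C>0$. The symbol $\asymp$ means that both hold. We write $A=\mathbf 1$ when $X=Y_i=\mathbb R$ and every $A_i$ is the identity.

**Theorem 1 (Two partitions suffice).** *Under Assumption 1, for any partitions $\mathcal I,\mathcal J$ and $0<\varepsilon\le1/2$, Algorithm 2 reaches $\mathbb E\|x-\hat x\|^2\le\varepsilon\|\hat x\|^2$ within*
$$O\Big(\Big(m+\frac{ma\sqrt W}{\sqrt\mu}\Big)\log\frac{1+\|A\|^2/\mu}{\varepsilon}\Big)$$
*iterations. In particular,*
$$\mathcal C(A,\mathcal I\cup\mathcal J)\lesssim m\max_{I,J}\|A_{I\cap J}\|\,\sqrt{\log(2\min\{b,m\})}.$$

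**Theorem 2 (The logarithm is necessary).** *For any two partitions,*
$$\mathcal C(\mathbf 1,\mathcal I\cup\mathcal J)\gtrsim\sqrt{n\log 2m}.$$

The third theorem supplies the two benchmarks.

**Theorem 3.** *Let $\mathcal B_b$ consist of all sets of at most $b$ indices. For every $A$ and every partition $\mathcal I$,*
$$\mathcal C(A,\mathcal B_b)\asymp\|A\|+\frac1b\sum_i\|A_i\|,\qquad \mathcal C(A,\mathcal I)\asymp\sum_{I\in\mathcal I}\|A_I\|.$$

The second rate is that of SPDHG with optimized $b$-serial probabilities [1, 2].

### 3.1 Proof of Theorems 1, 2 & 3

The proofs rest on five propositions, which are proved in Sections 3.2 and 3.3. Let
$$h(v)=f(v)-f(A\hat x)-\langle\hat y,v-A\hat x\rangle,\qquad \xi^k=\bar z^k-A^*y^k .$$

**Proposition 1.** *Suppose $\Lambda\ge\|A\|$ and that, conditionally on the start of a stage, there is a number $V$ with*
$$\sum_{k=1}^K\mathbb E\langle M^k,y^k-\hat y\rangle\ge\frac V2-h(v^0),\qquad\sum_{k=1}^K\mathbb E\|\xi^k\|^2\le\Lambda^2V.\tag{3}$$
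*Then the stage reduces $\mu\|x^0-\hat x\|^2+h(v^0)$ by at least a half in expectation.*

**Proposition 2.** *Algorithm 2 satisfies (3).*

For the lower bounds, consider a problem with channel space $\mathcal G\cong\mathbb R^d$, and write $g=g_0+\frac\mu2\|\cdot\|^2$. A function $\phi$ *respects* a subspace $\mathcal K\subset\mathcal G$ if $\phi\circ Q\le\phi$, where $Q$ is the orthogonal projection onto $\mathcal K$, acting on the channels.

**Proposition 3.** *Suppose that to every sequence $S^1,\dots,S^N\in\mathcal B$ we assign subspaces*
$$\mathcal K_0\subset\mathcal K_1'\subset\mathcal K_1\subset\dots\subset\mathcal K_N'\subset\mathcal K_N,$$
*those with index $t$ depending only on $S^1,\dots,S^t$. Suppose that $f_i$ respects $\mathcal K_t'$ for $i\in S^t$, and that $g_0$ respects $\mathcal K_t$. Then*
$$E_N\ge\min_{S^1,\dots,S^N}\operatorname{dist}(\hat x,X\otimes\mathcal K_N)^2/\|\hat x\|^2 .$$

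**Proposition 4.** *Give the sets $I$ of indices weights $\lambda_I\ge0$ such that $\sum_{I:\,I\cap S\ne\emptyset}\lambda_I\le1$ for every $S\in\mathcal B$. Then $\mathcal C(A,\mathcal B)\gtrsim\sum_I\lambda_I\|A_I\|$.*

The last proposition needs some notation. Call the $2m$ members of $\mathcal I$ and $\mathcal J$ *lines*, and the pairs $c=(I,J)$ *cells*. A cell lies on its two lines, and has weight $p_c=|I\cap J|/n$. The weights on each line sum to $1/m$. A set $\omega$ of lines *covers* the cells on those lines.

Let $\kappa\in(0,1)$ be a small universal constant. Put
$$T_l=4^l,\qquad\sigma_l=\kappa/T_l\qquad(1\le l\le L),$$
where $L$ is the largest integer with $4^L\le\kappa^3\sqrt m$, and assume $L\ge1$. Let $\mathcal H$ be the space of vectors $z=(\alpha_l,\theta_{lB},\eta_c)$, indexed by levels $l$, lines $B$ and cells $c$, with
$$\|z\|^2=\sum_l\frac{\alpha_l^2}{\sigma_l^2}+\sum_{l,B}\frac{\theta_{lB}^2}{\sigma_l}+\sum_c\eta_c^2 .$$
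We identify linear functionals with vectors. For $c=(I,J)$, define $\delta_c$ and $e$ by
$$\langle\delta_c,z\rangle=\eta_c+\sum_l(\alpha_l+\theta_{lI}+\theta_{lJ}),\qquad\langle e,z\rangle=\sum_l\alpha_l/\sigma_l .$$
Then $\|\delta_c\|^2\le2$, $\|e\|^2=L$, and $\langle\delta_c,e\rangle=\Phi:=\sum_l\sigma_l\le1$.

One may think of $\alpha_l$ as a signal that takes about $T_l$ lines to detect. The gain of $\sqrt L$ arises because all $L$ signals are masked by the same noise $\eta$.

For $1\le l\le L$ and $|\omega|\le T_l$, let $\mathcal H(l,\omega)$ be the span of the following functionals:

- $\alpha_j$ and $\theta_{jB}$, for $j<l$ and all $B$;
- $\alpha_j+\theta_{jB}$, for all $j$ and $B\in\omega$;
- $\delta_c$, for the cells covered by $\omega$.

We call the orthogonal projection onto this space a *projection of level $l$*.

**Proposition 5.** *If $\kappa$ is sufficiently small, the following holds. Let $0\le\gamma\le\sigma_L/2$, $z^0=\sum_cp_c\delta_c-\gamma e$ and $\sigma_l'=\sigma_l-\gamma$. Let $Z_l$ be the set of images of $z^0$ under finite products of such projections whose smallest level is $l$. Then*
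$$\langle z,e\rangle\le\sum_{j<l}\sigma_j'+\frac{\sigma_l'}2\qquad\text{for all }z\in Z_l .$$

*Proof of Theorem 1.* Initially $\mu\|\hat x\|^2+h(0)\le(\mu+\|A\|^2)\|\hat x\|^2$. By Propositions 1 and 2, $\lceil\log_2((1+\|A\|^2/\mu)/\varepsilon)\rceil$ stages suffice. Each uses at most $3K+m$ batches. ∎

*Proof of Theorem 3.* For the lower bounds, apply Proposition 4 three times: with weight $1$ on the full index set, with weight $1/b$ on each singleton, and with weight $1$ on each $I\in\mathcal I$.

For the first upper bound, draw at each step $b$ independent indices with probabilities $q_i=\|A_i\|/\sum_j\|A_j\|$. Index $i$ appears with probability $p_i\ge\frac12\min\{1,bq_i\}$. Let $\bar v_i^k$ be the value of $v_i$ when $i$ was last drawn before step $k$, or $v_i^0$ if there is no such step. Put $d_i^k=y_i^k-\nabla f_i(\bar v_i^k)$, and use Algorithm 1 with
$$M_i^k=p_i(v_i^k-\bar v_i^k),\qquad\bar z^k=A^*\nabla f(\bar v^k)+\frac1b\sum_{\text{draws }i}q_i^{-1}A_i^*d_i^k .$$
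Each stage begins with a sweep of $m$ iterations.

Write $h=\sum_ih_i$. The conditional mean of $h_i(\bar v_i^{k+1})-h_i(\bar v_i^k)$ is $p_i(h_i(v_i^k)-h_i(\bar v_i^k))$. Hence inequality (5) below, applied to each block, gives the first part of (3) with $V=\sum_{k,i}p_i\mathbb E\|d_i^k\|^2$. The conditional variance of $\bar z^k$ is at most $\sum_i\|A_i\|^2\|d_i^k\|^2/(bq_i)$. This gives the second part with $\Lambda=\sqrt2\max\{\|A\|,\frac1b\sum_j\|A_j\|\}$, and Proposition 1 applies.

For one partition, use the same argument with the $m$ blocks $A_I$ and batch size one, noting that $\|A\|\le\sum_I\|A_I\|$. ∎

*Proof of Theorem 2.* For bounded $m$ the claim follows from Proposition 4, since $\|\mathbf 1\|=\sqrt n$. So assume that $L$ is at least a universal positive multiple of $\log 2m$.

**Parameters.** For small $\mu$, set
$$\chi=\frac{\sqrt{\mu L/n}}\Phi,\quad\rho=1-\chi,\quad\lambda=\frac{n\Phi\chi}3,\quad\gamma=\frac{\mu\rho}\lambda,\quad\Phi'=\Phi-L\gamma,\quad r^2=\frac{\rho\lambda\Phi'}{\lambda\Phi+\mu},$$
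with $r>0$. Then $\gamma\le\sigma_L/2$, $\langle z^0,e\rangle=\Phi'$, and
$$0\le1-r^2\le\chi+\frac{L\gamma}\Phi+\frac\mu{\lambda\Phi}\le7\chi .$$
With $\sigma_0'=\sigma_{L+1}'=0$, define probabilities $\pi_j=(\sigma_j'+\sigma_{j+1}')/(2\Phi')$ for $0\le j\le L$.

**A convex cone.** Put $Z_{L+1}=\{z^0\}$. Let $\mathsf C$ be the closed convex cone of all $(x,s)\in\mathcal H\times\mathbb R^{L+1}$ such that
$$\langle z,x\rangle\le\frac{\rho\Phi'}r\sum_{j=0}^{l-1}\sqrt{\pi_j}\,s_j\qquad(z\in Z_l,\ 1\le l\le L+1).\tag{4}$$
By Proposition 5, the point $(\rho e,(r\sqrt{\pi_j})_j)$ lies in $\mathsf C$. It satisfies (4) with equality for $l=L+1$.

If $Q$ is a projection of level $l'$, then $QZ_l\subset Z_{\min\{l,l'\}}$. Hence $\mathsf C$ is preserved by applying $Q$ to $x$ and setting $s_j=0$ for $j\ge l'$.

**The problem.** Consider the words $u$ of length at most $D$ over $\{0,\dots,L\}$. The variables are $s_u\in\mathbb R$ for every word and $x_u\in\mathcal H$ for $|u|<D$. If index $i$ lies in cell $c$, set
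$$f_i=\frac16\sum_{|u|<D}\big(\Phi s_u-\langle\delta_c,x_u\rangle\big)^2 .$$
Its gradient is 1-Lipschitz. Let $g_0$ be $\frac{\lambda\Phi}2\sum_{|u|=D}s_u^2$ plus the indicator of the constraints
$$s_\emptyset=1,\qquad(x_u,(s_{uj})_j)\in\mathsf C\quad(|u|<D).$$

The solution is $\hat s_\emptyset=1$, $\hat s_{uj}=r\sqrt{\pi_j}\,\hat s_u$ and $\hat x_u=\rho\hat s_ue$. Indeed, this point is feasible. Give the constraint $l=L+1$ at node $u$ the multiplier $\lambda\hat s_u$. The stationarity conditions for $x_u$ and $s_{uj}$ then read
$$-\lambda\sum_cp_c\delta_c+\mu\rho e+\lambda z^0=0,\qquad(\lambda\Phi+\mu)r=\lambda\rho\Phi'/r .$$
Both hold by the choice of $\gamma$ and $r$.

**The subspaces.** Put $T_0=0$, and let $o(u)$ be the sum of $T_j$ over the letters $j$ of $u$. For each $u$ with $o(u)\le t$, the space $\mathcal K_t'=\mathcal K_t$ contains the coordinate $s_u$ and, if $|u|<D$, the subspace $\mathcal H(l,\omega)$ of the variable $x_u$. Here $l$ is the least level with $t-o(u)<T_l$, and $\omega$ is the set of lines used in iterations $o(u),\dots,t$. If there is no such level, we take all of $\mathcal H$. Nodes with $o(u)>t$ contribute nothing.

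These subspaces increase with $t$. At a node of level $l$, the coordinate $s_{uj}$ is included exactly when $j<l$, so $g_0$ respects $\mathcal K_t$. For $i\in S^t$, the projection onto $\mathcal K_t$ either preserves or annihilates each term of $f_i$. Thus Proposition 3 applies.

**The distance.** At depth $D$, the number $\hat s_u^2/r^{2D}$ is the probability of $u$ when its letters are independent with law $\pi$. The mean delay per letter is
$$\bar T=\sum_j\pi_jT_j\ge\frac{\kappa L}{4\Phi}.$$
Take $D=\lceil2N/\bar T\rceil$. By the law of large numbers, $o(u)>N$ with probability at least $1/2$ when $N$ is large. The squared norm of the solution is at most $(D+1)(L+1)$, so
$$E_N\ge\frac{(1-7\chi)^D}{2(D+1)(L+1)} .$$
Since $\chi/\bar T\le(4/\kappa)\sqrt{\mu/(nL)}$, this gives $\mathcal C\gtrsim\sqrt{nL}$. ∎

### 3.2 Proof of Propositions 1–4

The function $h$ is convex with 1-Lipschitz gradient, and has minimum $0$ at $A\hat x$. By [19],
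$$\langle\nabla h(v),v-v'\rangle\ge h(v)-h(v')+\tfrac12\|\nabla h(v)-\nabla h(v')\|^2,\qquad h(v)\ge\tfrac12\|\nabla h(v)\|^2 .\tag{5}$$

*Proof of Proposition 1.* Let $u^k=x^k-x^{k-1}$, so $u^0=0$. Pair the equation for $v^k$ with $y^k-\hat y=\nabla h(v^k)$. By (5) and (3),
$$\mathbb E\sum_k\langle A(x^{k-1}+u^{k-1}-\hat x),y^k-\hat y\rangle\ge\mathbb E\Big[\sum_kh(v^k)+\beta h(v^K)+\frac\beta2\sum_k\|y^k-y^{k-1}\|^2\Big]+\frac{\beta V}2-2\beta h(v^0).$$

Next, $-u^k/\tau-\bar z^k\in\partial g(x^k)$ and $-A^*\hat y\in\partial g(\hat x)$. Unbiasedness gives
$$\mathbb E\langle\xi^k,x^k-\hat x\rangle=\mathbb E\langle\xi^k,u^k\rangle\ge-\tau\mathbb E\|\xi^k\|^2-\frac{\mathbb E\|u^k\|^2}{4\tau}.$$
Strong monotonicity of $\partial g$ therefore yields
$$\frac{\|x^0-\hat x\|^2}{2\tau}\ge\mathbb E\sum_k\Big[\mu\|x^k-\hat x\|^2+\frac{\|u^k\|^2}{4\tau}+\langle A(x^k-\hat x),y^k-\hat y\rangle\Big]-\tau\Lambda^2V .$$

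Finally, summation by parts and Young's inequality give
$$\sum_k\langle A(u^k-u^{k-1}),y^k-\hat y\rangle\ge-\sum_k\frac{\|u^k\|^2}{4\tau}-\tau\Lambda^2\Big(\|y^K-\hat y\|^2+\sum_k\|y^k-y^{k-1}\|^2\Big).$$

Combine the three estimates, using $\tau\Lambda^2=\beta/2$ and $1/(2\tau)=\beta\mu$:
$$\sum_k\mathbb E\big[\mu\|x^k-\hat x\|^2+h(v^k)\big]\le2\beta\big[\mu\|x^0-\hat x\|^2+h(v^0)\big].$$
The claim follows from convexity and $K\ge4\beta$. ∎

*Proof of Proposition 2.* Apply (5) along the multiples of $2^l$, for each $l$. This gives the first part of (3) with
$$V=\frac1W\sum_lw_l\sum_{\Delta\subset[0,K]\text{ of level }l}\mathbb E\|d_\Delta\|^2 .$$

Define the Hilbert seminorm $|y|_*^2=m\sum_{J\in\mathcal J}\|A_J^*y\|^2$. Averaging over $J^k$ shows that $\bar z^k$ is unbiased and that $\mathbb E\|\xi^k\|^2\le\mathbb E|y^k-\tilde y^k|_*^2$. For fixed $y$ and uniform $I\in\mathcal I$,
$$|y|_*^2\le mba^2\|y\|^2,\qquad\mathbb E|mP_Iy-y|_*^2\le m^2\sum_{I,J}\|A_{I\cap J}^*y\|^2\le m^2a^2\|y\|^2 .\tag{6}$$

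The levels with $w_l=1$ contribute $\sum_t(mP_{I^t}-\mathrm{Id})r_t$ to $\tilde y^k-y^k$. Here $r_t$ is the sum of $2^{-l}d_\Delta$ over their intervals $\Delta\in\mathcal D_l(k)$ whose window contains $t$. By (2), it has at most three terms. It is determined before $I^t$ is drawn, so the summands for different $t$ are uncorrelated. By (6), this contribution has mean square at most
$$3m^2a^2\sum_{l:\,w_l=1}2^{-l}\sum_{\Delta\in\mathcal D_l(k)}\mathbb E\|d_\Delta\|^2 .$$

The levels with $w_l<1$ contribute $-\sum d_\Delta$, and their weights sum to less than $4$. By (6) and Cauchy–Schwarz, the square of this contribution is at most
$$12mba^2\sum\frac{\|d_\Delta\|^2}{w_l}=12m^2a^2\sum w_l2^{-l}\|d_\Delta\|^2 .$$

Together,
$$\mathbb E\|\xi^k\|^2\le24m^2a^2\sum_lw_l2^{-l}\sum_{\Delta\in\mathcal D_l(k)}\mathbb E\|d_\Delta\|^2 .$$
An interval belongs to $\mathcal D_l(k)$ for at most $3\cdot2^l$ values of $k$. Hence $\sum_k\mathbb E\|\xi^k\|^2\le72m^2a^2WV$. ∎

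To prove Proposition 3 we make the invariant subspaces stable under small errors. We use a special case of a theorem of Güntürk and Thao.

**Lemma 1** ([16]). *For any finite family of orthogonal projections on a finite-dimensional space there is a constant $C$ such that every sequence $z_t=Q_tz_{t-1}$, with each $Q_t$ in the family, satisfies $\sum_t\|z_t-z_{t-1}\|\le C\|z_0\|$.*

*Proof of Proposition 3.* Only finitely many subspaces occur. Let $\ell(z)$ be the supremum of the sums in Lemma 1 for their projections, starting from $z_0=z$. This is a finite seminorm, and for each projection $Q$ in the family,
$$\ell(z)\ge\ell(Qz)+\|z-Qz\|.\tag{7}$$

For $\zeta>0$, replace each $\phi\in\{g_0,f_1,\dots,f_n\}$ by $\phi_\zeta=(\phi^*+\zeta\ell)^*$. Assumption 1 is preserved. The value $\phi_\zeta(x)$ is the minimum of $\phi$ over a compact set that shrinks to $x$ as $\zeta\downarrow0$. So the perturbed objectives increase to the original one. They are lower semicontinuous and strongly convex, and hence their minimizers $\hat x_\zeta$ converge to $\hat x$.

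If $\phi\circ Q\le\phi$, then $\phi^*\circ Q\le\phi^*$. Every query to $\phi_\zeta$ is answered by maximizing
$$\langle x,z\rangle-\phi^*(z)-\zeta\ell(z)-\tfrac\tau2\|z\|^2$$
over $z$, with $\tau=0$ for values and gradients and $\tau>0$ for proximity operators. If $\|x-Qx\|<\zeta$, then (7) shows that the maximizer lies in the range of $Q$. Both it and the maximum then depend only on $Qx$. A proximal query to $g$ is a proximal query to $g_0$ at a shrunken point.

Now take a uniformly random isometry $O:\mathcal G\to\mathbb R^{d'}$. Present the method with the functions $\phi_\zeta\circ O^*$, keeping the term $\frac\mu2\|\cdot\|^2$ on the whole space. The solution is $O\hat x_\zeta$.

Consider the modified run in which each maximizer is computed from $QO^*x$ instead of $O^*x$, where $Q$ projects onto the current subspace $\mathcal K$. Its history depends on $O$ only through $O|_{\mathcal K}$. By induction over the queries, given this restriction and the history, $O|_{\mathcal K^\perp}$ is a uniform isometry into $(O\mathcal K)^\perp$. Thus, for each query point or output $x$, the conditional mean of $\|(\mathrm{Id}-Q)O^*x\|^2$ is at most
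$$\|x\|^2\,\frac{\dim\mathcal G}{d'-\dim\mathcal G}.$$

The true and modified runs agree until one of these norms reaches $\zeta$. The number and size of the queries are bounded independently of $d'$, so this happens with probability tending to zero as $d'\to\infty$. Otherwise the error is at least $\operatorname{dist}(\hat x_\zeta,X\otimes\mathcal K_N)-\zeta$. Let $d'\to\infty$ and then $\zeta\to0$. ∎

*Proof of Proposition 4.* Let $\Gamma=\sum_I\lambda_I\|A_I\|$. Fix a nonempty $I$ with $\lambda_I>0$, a unit top eigenvector $x_0$ of $A_I^*A_I$, and $D=\lfloor N\|A_I\|/\Gamma\rfloor+1$. Define $r\in(0,1)$ and $\nu>0$ by
$$\|A_I\|^2(1-r)^2=4\mu r,\qquad\mu+\nu=\frac{2\mu}{1-r}.$$
Then $r\ge1-2\sqrt\mu/\|A_I\|$.

Use $2D$ channels $x_j',x_j$. Put $f_i(v)=\frac14\sum_j\|v_j-v_j'\|^2$ for $i\in I$, and $f_i=0$ otherwise. Let $g_0$ be $\frac\nu2\|x_D\|^2$ plus the indicator of the constraints $x_j'=x_{j-1}$, $1\le j\le D$. Substitution into the optimality conditions gives $\hat x_j=r^jx_0$.

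If $I$ meets $s$ of the batches $S^1,\dots,S^t$, let $\mathcal K_t$ consist of the channels $x_j$ with $j\le s$ and $x_j'$ with $j\le s+1$. Let $\mathcal K_t'$ be the same, except that $x_{s+1}'$ is omitted when $S^t$ meets $I$. These subspaces satisfy the hypotheses of Proposition 3.

Take the direct sum of these problems over $I$. By the condition on the weights, any $N$ batches meet some such $I$ at most $N\|A_I\|/\Gamma$ times. The last channel of that summand is then orthogonal to $\mathcal K_N$. So the squared distance is at least $\frac12e^{-5N\sqrt\mu/\Gamma}$ for small $\mu$, while $\|\hat x\|^2$ grows at most linearly in $N$. ∎

### 3.3 Proof of Proposition 5

Let $z(0)=z^0$, and let $z(t)$ be the projection of $z(t-1)$ onto $\mathcal H(l_t,\omega_t)$ for $t=1,\dots,N$. Let $l_*=\min_tl_t$. Coordinates of level below $l_*$ never change, and we omit them. Since $\sigma_l'\ge\sigma_l/2$, it suffices to prove
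$$\sum_{l\ge l_*}|\alpha_l(N)|/\sigma_l\le C\kappa\,\sigma_{l_*}.\tag{8}$$
In this section $C$ denotes universal constants that do not depend on $\kappa$.

**Step 1: equations.** The projection at time $t$ preserves the functionals that span $\mathcal H(l_t,\omega_t)$. Moreover, every vector in that space has $\eta_c=0$ on uncovered cells and satisfies, for $l\ge l_t$,
$$\theta_{lB}=\sigma_l\sum_{c\in B}\eta_c\quad(B\notin\omega_t),\qquad\alpha_l=\sigma_l\sum_B\theta_{lB}-\sigma_l^2\sum_c\eta_c .\tag{9}$$
This is checked on the spanning vectors. For example, $\delta_c$ has coordinates $\alpha_l=\sigma_l^2$, $\theta_{lB}=\sigma_l1_{c\in B}$ and $\eta=1_{\{c\}}$.

Define the sets of times
$$\Theta_l=\{0\}\cup\{t:l_t\le l\},\qquad\Theta_{lB}=\{0\}\cup\{t:l_t\le l,\ B\notin\omega_t\},$$
$$\Theta_c=\{0\}\cup\{t:\omega_t\text{ does not cover }c\}.$$
Let $H_l,H_{lB},H_c$ be the corresponding *hold operators*: $(H\phi)(t)$ is the value of $\phi$ at the last point of $\Theta$ not after $t$. For $c=(I,J)$ put $G_{lc}=H_{lI}+H_{lJ}-H_l$. A *life* of $c$ is a maximal interval of times outside $\Theta_c$.

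The sequences $\alpha_l$, $\alpha_l+\theta_{lB}$ and $\langle\delta_c,z\rangle$ are fixed by $H_l$, $H_{lB}$ and $H_c$, respectively. In particular, with $\bar\theta_{lB}=H_{lB}\theta_{lB}$,
$$\theta_{lB}=\bar\theta_{lB}-(1-H_{lB})\alpha_l .$$
Let $\bar\eta_c$ be $\eta_c$ with its value at time $0$ replaced by zero, so that it is supported on the lives of $c$. Using (9), we obtain
$$\begin{aligned}\bar\theta_{lB}&=\theta^0_{lB}+\sigma_l\sum_{c\in B}H_{lB}\bar\eta_c,\\ \alpha_l&=\alpha_l^0+\sigma_l^2\sum_cG_{lc}\bar\eta_c-\sigma_l\sum_B(1-H_{lB})\alpha_l,\\ \bar\eta_c&=\eta_c^0-(1-H_c)\sum_l\big(\bar\theta_{lI}+\bar\theta_{lJ}+G_{lc}\alpha_l\big).\end{aligned}\tag{10}$$

The source terms are as follows.

- $\theta_{lB}^0$ equals $\sigma_l/m$ before the first positive time in $\Theta_{lB}$, and zero from then on.
- $\eta_c^0$ equals $p_c$ on the life beginning at time $1$, if there is one, and zero elsewhere.
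- $\alpha_l^0$ equals $\sigma_l\sigma_l'$ before the first positive time in $\Theta_l$, and $\sigma_l\sum_B\theta^0_{lB}$ from then on. At most $T_l$ lines contribute to this sum.

**Step 2: a norm.** We use an atomic norm in the spirit of the $U^p$ spaces of Koch and Tataru [15]. There are three kinds of *sites*, each with a mass and a class of admissible time intervals.

| Site | Mass | Admissible intervals |
|---|---|---|
| $c$ | $1$ | contained in a life of $c$ |
| $(l,B)$ | $T_l$ | $[s,s')$ with $s,s'\in\Theta_{lB}\cup\{N+1\}$ |
| $l$ | $T_l^2$ | $[s,s')$ with $s,s'\in\Theta_l\cup\{N+1\}$ |

A *piece* consists of a site, an admissible interval $\pi$, a real height $\mathsf h$ and a width $\mathsf w>0$. It represents the function $\mathsf h1_\pi$ at that site, and costs $\text{mass}\cdot\mathsf w^{-1/2}|\mathsf h|^{3/2}$. A finite list of pieces is *feasible* if, at each site and time, the widths of the pieces present sum to at most $1$.

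For a family $\phi$ of sequences, let $[\phi]^{3/2}$ be the infimum of the total cost of feasible lists that sum to $\phi$. It is finite for $\bar\eta$, $\bar\theta$ and $\alpha$.

The triangle inequality holds. Indeed, two lists with costs $x^{3/2}$ and $y^{3/2}$ can be merged after multiplying their widths by $x/(x+y)$ and $y/(x+y)$, and the result costs $(x+y)^{3/2}$. By Hölder's inequality, at a site $l$,
$$|\phi_l(t)|\le T_l^{-4/3}[\phi].\tag{11}$$

The description of the sources gives
$$[\alpha^0]\le\sum_{l\ge l_*}2\sigma_l^2T_l^{4/3},\qquad[\theta^0]^{3/2}\le2m\sum_lT_l(\sigma_l/m)^{3/2},\qquad[\eta^0]^{3/2}\le\sum_cp_c^{3/2}\le m^{-1/2}.$$
Since $T_L\le\kappa^3\sqrt m$, it follows that
$$[\alpha^0]+[\theta^0]+[\eta^0]\le C\kappa^2T_{l_*}^{-2/3}.\tag{12}$$

**Step 3: two counts.** The *$B$-class* of a life of a cell on $B$ is the least $j$ for which the life meets $\Theta_{jB}$, or $\infty$ if there is none. The *class* of a life is the least $j$ for which it meets $\Theta_j$.

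**(a)** *A given time lies in at most $2T_j$ lives of $B$-class $j$.*

Such a life contains the nearest point of $\Theta_{jB}$ on one side of the given time. At a positive time in $\Theta_{jB}$, at most $T_j$ cells of $B$ are covered. This proves (a).

For positive $t\in\Theta_l$ and $B\in\omega_t$, let $t_B^-$ and $t_B^+$ be the nearest points of $\Theta_{lB}$ before and after $t$, when they exist. The *$(l,t)$-contacts* are the following pairs:

- $(c,t)$, where both lines of $c$ are in $\omega_t$;
- $(c,t_B^\pm)$, where $c\in B\in\omega_t$ and $c$ is covered at time $t_B^\pm$.

Each contact lies in a life of class at most $l$.

**(b)** *At most $10T_jT_l$ of the $(l,t)$-contacts lie in lives of class $j$.*

Let $s^-\le t\le s^+$ be the nearest points of $\Theta_j\cup\{N+1\}$. Put $\Omega=\omega_{s^-}\cup\omega_{s^+}$, with $\omega_0=\omega_{N+1}=\emptyset$, so that $|\Omega|\le2T_j$. A life of class $j$ that meets $[s^-,s^+]$ contains an endpoint, so its cell lies on a line of $\Omega$. This bounds the contacts of the first kind by $2T_jT_l$.

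For the second kind, each $B\in\Omega$ gives at most $2T_l$ contacts. If $B\in\omega_t\setminus\Omega$, then $t_B^\pm\in[s^-,s^+]$. The other line of the cell must then be in $\Omega$, so $B$ gives at most $4T_j$ contacts of class $j$. Adding these bounds proves (b).

**Step 4: the five maps in (10).** We apply each map to a feasible list, one piece at a time. We cut each image into disjoint intervals on which it is constant and nonzero, and assign them new widths. Below, $\pi$ and $\mathsf w$ are the interval and width of the original piece.

*(i) The map $\bar\eta\mapsto\sigma_l\sum_{c\in B}H_{lB}\bar\eta_c$ has norm at most $C\kappa$.*

A piece in a life of $B$-class $j$ gives at most one piece at $(l,B)$ for each $l\ge j$, and none for $l<j$. Give it width $\mathsf w2^{j-l}/(4T_j)$. The new list is feasible by (a). The cost is multiplied by at most
$$C\sum_{l\ge j}T_l\sigma_l^{3/2}(2^{l-j}T_j)^{1/2}\le C\kappa^{3/2}.$$

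*(ii) The map $\bar\eta\mapsto\sigma_l^2\sum_cG_{lc}\bar\eta_c$ has norm at most $C\kappa^2$.*

The function $G_{lc}1_\pi$ consists of a bounded number of admissible intervals with bounded heights, and vanishes at time $0$. At a positive $t\in\Theta_l$, its value is

- $0$, if neither line of $c$ is in $\omega_t$;
- $1_\pi(t_B^-)$, if only the line $B$ is in $\omega_t$;
- $1_\pi(t_I^-)+1_\pi(t_J^-)-1_\pi(t)$, if both are.

So it vanishes at $t$ unless the piece contains an $(l,t)$-contact. For a piece in a life of class $j$, use width $\mathsf w2^{j-l}/(20T_jT_l)$. This is feasible by (b). The cost is multiplied by at most
$$C\sum_{l\ge j}T_l^2\sigma_l^3(2^{l-j}T_jT_l)^{1/2}\le C\kappa^3.$$

*(iii) The map $\alpha\mapsto\sigma_l\sum_B(1-H_{lB})\alpha_l$ has norm at most $C\kappa$.*

For $\pi=[s,s')$, only the lines in $\omega_s\cup\omega_{s'}$ contribute. Treating them separately, we get at most two intervals from each. At a time $t\in\Theta_l$, a contribution requires that $B\in\omega_t$ and that $\pi$ contains $t$ or $t_B^-$. Thus the widths $\mathsf w/(2T_l)$ are feasible. The cost is multiplied by at most $4T_l(2T_l)^{1/2}\sigma_l^{3/2}\le C\kappa^{3/2}$.

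*(iv) The map $\bar\theta\mapsto(1-H_c)\sum_l(\bar\theta_{lI}+\bar\theta_{lJ})$ has norm at most $C$.*

The function $(1-H_c)\phi$ vanishes outside the lives of $c$. On a life that starts at $t_0$, it equals $\phi(t)-\phi(t_0-1)$. So a piece $[s,s')$ at $(l,B)$ affects only lives that contain $s$ or $s'$, and gives one interval on each. These lives have $B$-class $j\le l$, and by (a) there are at most $4T_j$ for each $j$.

Use width $\mathsf w2^{j-l}/8$. This is feasible, because for each $l$ and each of the two lines of $c$, the pieces that contribute at time $t$ contain $t$ or $t_0-1$. The mass $T_l$ in the cost is replaced by at most
$$C\sum_{j\le l}T_j2^{(l-j)/2}\le CT_l .$$

*(v) The map $\alpha\mapsto(1-H_c)\sum_lG_{lc}\alpha_l$ has norm at most $C$.*

For positive $s\in\Theta_l$,
$$G_{lc}1_{t\ge s}=1_{t\ge s_I}+1_{t\ge s_J}-1_{t\ge s}.$$
Here $s_B=s$ if $B\notin\omega_s$, and otherwise $s_B=s_B^+$, taken as $N+1$ if it does not exist. Within the lives of $c$, this function jumps only at $(l,s)$-contacts. By (b), a piece $[s,s')$ at site $l$ therefore affects at most $20T_jT_l$ lives of class $j\le l$. On each it gives a bounded number of intervals with bounded heights.

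For given $c,t,l$, a contributing piece must contain one of six specified times. So the widths $\mathsf w2^{j-l}/12$ are feasible. The mass $T_l^2$ is replaced by at most
$$C\sum_{j\le l}T_jT_l2^{(l-j)/2}\le CT_l^2 .$$

**Step 5: conclusion.** By (10) and Step 4,
$$[\bar\eta]\le[\eta^0]+C([\bar\theta]+[\alpha]),\qquad[\bar\theta]\le[\theta^0]+C\kappa[\bar\eta],\qquad[\alpha-\alpha^0]\le C\kappa([\bar\eta]+[\alpha]).$$
For sufficiently small $\kappa$, these inequalities and (12) give $[\alpha-\alpha^0]\le C\kappa^3T_{l_*}^{-2/3}$.

Some projection has level $l_*$, so $|\alpha_l^0(N)|\le\sigma_l^2T_l/m\le\kappa\sigma_l^2$ for all $l\ge l_*$. By (11),
$$\frac{|\alpha_l(N)|}{\sigma_l}\le\kappa\sigma_l+C\kappa^2T_{l_*}^{-2/3}T_l^{-1/3}.$$
Summing over $l\ge l_*$ proves (8). ∎

## 4 Choice of partitions

From now on $\mathcal I$ is the consecutive partition, with sets $\{(j-1)b+1,\dots,jb\}$, and $\mathcal J$ is the equidistant partition into residue classes modulo $m$. Each intersection $I\cap J$ has at most $\lceil b/m\rceil$ elements.

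### 4.1 Batches of size at most $\sqrt n$

**Corollary 1.** *Let $b\le\sqrt n$. For every $A$,*
$$\mathcal C(A,\mathcal I\cup\mathcal J)\lesssim m\max_i\|A_i\|\sqrt{\log2b}.$$
*If the norms $\|A_i\|$ are equal, this is within a factor $O(\sqrt{\log2b})$ of the optimum over all batches of size $b$. If $b$ divides $m$, this factor is attained by $A=\mathbf 1$, for which every single partition loses a factor of order $\sqrt b$.*

*Proof.* Everything except the attainment follows from Theorems 1 and 3. For $b=1$ the attainment is trivial.

If $b\ge2$ divides $m$, the indices split into $m/b$ grids of size $b\times b$, and each batch is a row or a column of one grid. Take the direct sum of the problems of Theorem 2, one for each grid. In each summand, count only the iterations whose batch belongs to that grid. Some grid receives at most $Nb/m$ iterations. Proposition 3 then gives $\mathcal C\gtrsim(m/b)\sqrt{b^2\log2b}$. ∎

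This gain is invisible in the rate guarantee for SPDHG. Suppose every block is sampled with probability $1/m$. The conditions of [2, Theorem 2] on the rate $\theta$ and the step sizes $\tau,\sigma_i$ imply
$$1-\theta\le2\mu\tau,\qquad1-\theta\le2\min_i\sigma_i/m,\qquad\theta\tau\min_i\sigma_i\,\|A\|^2<1 .$$
The last inequality follows from the step size condition by Jensen's inequality. Hence $\theta(1-\theta)^2<4\mu/(m\|A\|^2)$. For $A=\mathbf 1$, that guarantee is therefore no better than the rate $\sqrt{nm}$ of a single partition, even under $b$-nice sampling.

### 4.2 Larger batches

For $b\ge m$ and $A=\mathbf 1$ we have $a^2\le2b/m$. Theorems 1 and 2 then give $\mathcal C\asymp\sqrt{n\log2m}$, which completes the table in the introduction.

For general operators, two partitions still suffice after a random relabelling, at the price of a logarithm of the dimension. Some such price is necessary.

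**Corollary 2.** *Let $b\ge2m$.*

*(i) After a uniformly random relabelling of the blocks, with probability at least $1/2$,*
$$\mathcal C(A,\mathcal I\cup\mathcal J)\lesssim\Big(\|A\|+m\max_i\|A_i\|\sqrt{\log(2n\dim X)}\Big)\sqrt{\log2m}.$$

*(ii) There is an operator with $\|A_i\|=1$ and $\mathcal C(A,\mathcal B_b)\asymp m$ such that every union $\mathcal B$ of $k$ partitions satisfies*
$$\mathcal C(A,\mathcal B)\gtrsim m\min\{m,(b/m)^{1/k}\}.$$

*Proof.* (i) We use the matrix Chernoff bound for sampling without replacement [17, Theorem 2.2]. For a sum of positive semidefinite matrices of norm at most $B$, whose mean has norm at most $t/6$, it bounds the probability of norm at least $t$ by $\dim X\cdot2^{-t/B}$.

Each nonempty intersection is a uniform random set of at most $2n/m^2$ indices, and there are at most $n$ of them. So with probability at least $1/2$,
$$a^2\le12\|A\|^2/m^2+\max_i\|A_i\|^2\log_2(2n\dim X).$$
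Now apply Theorem 1.

(ii) Index the coordinates of $X$ by the sets of $m^2$ indices, and let $A_i$ project onto the coordinates whose set contains $i$. Then $\|A_I\|^2=\min\{|I|,m^2\}$, and Theorem 3 gives $\mathcal C(A,\mathcal B_b)\asymp m$.

Let $s=\min\{m,\lfloor(b/(2m))^{1/k}\rfloor\}$. Merge the sets of each partition into $s$ groups of at most $2n/s$ indices. The common refinement of these $k$ groupings has at most $s^k\le n/(2m^2)$ parts. We can therefore choose at least $n/(2m^2)$ disjoint sets of size $m^2$, each inside one part.

A batch meets only chosen sets that lie inside its own group, and there are at most $2n/(sm^2)$ of these. Proposition 4, with weight $sm^2/(2n)$ on each chosen set, gives $\mathcal C\gtrsim sm$. ∎

## 5 Conclusions and Discussion

We have determined the optimal complexity of problem (1) for every operator, both with one partition and with unrestricted batches. The gap between the two can be polynomial, and neither a better partition nor a better algorithm removes it. For $b\le\sqrt n$ and blocks of comparable norm, using the consecutive and equidistant partitions together reduces the gap to $\sqrt{\log2b}$, and this order is sharp. Corollary 2(ii) shows that the exponent in $b\le\sqrt n$ cannot be raised in a dimension-free statement, for any bounded number of partitions.

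The lower bounds are worst-case statements over $f_i$ and $g$. They do not exclude faster methods for a known quadratic data term, such as the one in parallel MRI. Our measure of cost is the number of batches visited. Counted in applications of the $A_i$, Algorithm 2 costs a further factor $O(W)$, and we do not know whether this is necessary. We have not optimized constants or run numerical experiments. Open questions include the exact complexity for three or more partitions, and the corresponding theory without strong convexity.
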